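# Smoothed Rank Indicator Vectors: Instability of MRL-Filter Training and the Smallest Jump That Prevents It

Claude

*Autonomous unpublished manuscript*

***Abstract*—The least mean squares (LMS) design of morphological/rank/linear (MRL)-filters uses the discontinuous rank indicator vector as a gradient. Pessoa and Maragos proposed to smooth this vector while keeping the filter output exact. We determine how far such smoothing can go in noiseless identification of the structuring element, the other parameters being known. Consider any nonnegative, unit-area, Lipschitz replacement that is symmetric in the window positions and local, in that it neglects samples far from the rank value. For every window size $n\ge4$ and every rank, we construct a periodic input on which the unsmoothed algorithm converges locally, while the smoothed one fails to converge from almost every initial condition, for all but countably many normalized step sizes in $(0,2)$. For medians with $n\ge7$, the mean dynamics are unstable even for a suitable white input and structuring element. For $n\ge6$, we find exactly the smallest jump that a symmetric local replacement must retain for the mean dynamics to be stable under every tie-free training distribution that selects all positions. For even $n$ it is $1-2/n$, compared with $2$ without smoothing. Giving up symmetry permits a Lipschitz replacement that is stable under all these distributions.**

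***Index Terms*—Adaptive filtering, LMS algorithm, morphological filters, rank filters, stability, straight-through estimators, system identification.**

## I. INTRODUCTION

Erosions, dilations, and medians are basic operations of nonlinear image processing, and their structuring elements are often learned from examples. Gradient methods face an obstacle here. The derivative of a rank operation marks the selected sample, and it jumps whenever another sample takes over. Three responses are common:

1) using the discontinuous derivative as it is [2], [3];
2) replacing the filter itself by a smooth approximation [4], [5];
3) keeping the filter exact and smoothing only its derivative [1].

Approach 1 makes the update sensitive to arbitrarily small changes of the data. Approach 2 trains an operator other than the intended one, a drawback that still motivates work on exact rank filters [6]. Approach 3 appears to avoid both problems, and it is the subject of this paper.

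Pessoa and Maragos [1] developed approach 3 for MRL-filters by means of smoothed impulses. In current terms their method is a straight-through estimator [7], and a row of the later SoftSort relaxation [8] has the form of their smoothed indicator vector. They also derived a necessary step-size bound for training the structuring element, and stressed that it is independent of the input. That analysis concerns the unsmoothed algorithm. We ask whether any input-independent guarantee survives smoothing, perhaps with a better impulse, a smaller step, or a longer memory.

It is known that an altered gradient can destabilize training. Sethares [10] gave destabilizing inputs for linear filters whose LMS update uses a nonlinear function of the regressor. This is the closest precedent, and we follow its use of periodic inputs and of the eigenvalues of a mean gain matrix. Yin *et al.* [9] showed, for a binarized network with Gaussian data, that suitable straight-through estimators give descent directions, while a poor one is unstable near certain local minima. Neither result covers rank filters. Here the true regressor is a coordinate vector, and its replacement is not a function of it. We know of no earlier stability analysis of the smoothed algorithm of [1].

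We obtain the following for noiseless identification of the structuring element:

1) for $n\ge4$, a periodic counterexample to every symmetric, local, Lipschitz smoothing, valid for the actual iteration with any memory;
2) white inputs with unstable mean dynamics, for every such smoothing of a median with $n\ge7$, and for the impulses of [1] at every rank with $n\ge6$;
3) for $n\ge6$, the exact size of the jump that symmetry, locality, and input-independent mean stability force;
4) stable algorithms having any two of the three properties in 1).

Items 3) and 4) refer to tie-free data that select every window position.

Section II fixes the model. Section III gives the counterexamples, and Section IV gives the optimal remedy and its alternatives. Section V treats $3\times3$ windows. Proofs are in the appendices.

## II. PRELIMINARIES

Vectors are columns, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf 1_S$ for the indicator vector of a set $S$, $\mathbf 1_j$ for the $j$th coordinate vector, and $\mathbf 1$ for the vector of ones.

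*Definition 1—Rank Function and Gap:* For $t\in\mathbb R^n$, let $R_r(t)$ be its $r$th largest component. The gap $\gamma(t)$ is the second smallest of the numbers $|t_i-R_r(t)|$. We call $t$ *tie-free* if $\gamma(t)>0$. The position $j(t)$ holding $R_r(t)$ is then unique, and is called *selected*.

If $\|u\|_\infty<\gamma(t)/2$, then $t+u$ is tie-free and
$$j(t+u)=j(t),\qquad R_r(t+u)-R_r(t)=u_{j(t)}. \tag{1}$$

*Definition 2—Indicator Map:* An indicator map is a Borel map $g:\mathbb R^n\to\mathbb R^n$ whose values have nonnegative entries with sum one (unit area). It is

- *symmetric* if permuting the components of $t$ permutes those of $g(t)$ in the same way;
- *local* if $g_i(t)\le\omega(|t_i-R_r(t)|)$ for all $i$ and $t$, for some function $\omega$ that tends to zero at infinity.

Its *jump* is
$$\Delta(g)=\lim_{\varepsilon\downarrow0}\ \sup_{\|t-t'\|_\infty\le\varepsilon}\|g(t)-g(t')\|_1 .$$

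The rank indicator vector $c(t)$ of [1] is uniform on the positions holding $R_r(t)$. It is symmetric and local, and $\Delta(c)=2$. Every Lipschitz map has jump zero.

*Definition 3—Smoothed Indicator:* An impulse is an even Lipschitz function $q:\mathbb R\to[0,1]$ that tends to zero at infinity and equals one exactly at the origin. For $\sigma>0$, put
$$q_i=q\Big(\frac{t_i-R_r(t)}{\sigma}\Big),\qquad c_\sigma(t)=\frac{(q_1,\dots,q_n)^T}{q_1+\dots+q_n}. \tag{2}$$

This is the smoothing of [1], with typical impulses $e^{-v^2/2}$ and $\operatorname{sech}^2v$. The denominator is at least one, so $c_\sigma$ is symmetric, local, and Lipschitz.

An MRL-filter maps a window $x$ to $\lambda R_r(x+a)+(1-\lambda)\,b^Tx$. For a signal $(s_k)_{k\in\mathbb Z}$, the $k$th window is $x(k)=(s_{k+1},\dots,s_{k+n})^T$. As in [1, Prop. 4], the desired output comes from a filter with structuring element $a^*$, and $r$, $b$, and $\lambda\ne0$ are held at their true values.

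Let $\mu$ be the step size and $M$ the memory. The cost $J(i)$ is the mean squared error of the current filter on the last $M$ windows. Put
$$u(i)=a(i)-a^*,\qquad t(k)=x(k)+a^*,\qquad \eta=\mu\lambda^2 .$$
The averaged LMS algorithm with indicator map $g$ is
$$u(i+1)=u(i)-\frac{\eta}{M}\sum_{k=i-M+1}^{i}F(u(i),t(k)), \tag{3}$$
where
$$F(u,t)=[R_r(t+u)-R_r(t)]\,g(t+u).$$

The point $u=0$ is fixed for every $g$, so smoothing does not displace the solution. For $g=c$ and $M=1$, a step near this point multiplies the selected component by $1-\eta$. The relevant range of normalized step sizes is therefore $0<\eta<2$.

*Definition 4—Gain Matrix:* A training distribution is a probability law for $t$. A periodic signal defines one by a uniform choice of phase. The distribution is *regular* if $t$ is almost surely tie-free and every position is selected with positive probability. Its gain matrix is
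$$A=E\big[g(t)\,\mathbf 1_{j(t)}^T\big].$$
We call $A$ *stable* if all its eigenvalues have positive real part, and *unstable* if one has negative real part. The map $g$ is *universally stable* if $A$ is stable for every regular distribution.

For $g=c$, the matrix $A$ is diagonal and holds the selection probabilities. Hence $c$ is universally stable. The next statement is an instance of standard averaging theory [13]. It explains the role of $A$ in the mean dynamics, which are driven by $\bar F(u)=E\,F(u,t)$.

*Proposition 1:* Let $g$ be Lipschitz, and let the input be white (i.i.d.) with a regular training distribution. Let $\bar u$ solve $d\bar u/d\tau=-\bar F(\bar u)$ with $\bar u(0)=u(0)$.

a) $\bar F(u)=Au+o(\|u\|)$ as $u\to0$.

b) If $A$ is unstable, there is $\rho>0$ such that $\limsup_{\tau\to\infty}\|\bar u(\tau)\|\ge\rho$ for Lebesgue almost every $u(0)$.

c) For fixed $M$, $T$, and $u(0)$, we have $\max_{i\le T/\eta}\|u(i)-\bar u(\eta i)\|\to0$ in probability as $\eta\to0$.

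*Proof:* See Appendix A.

## III. INSTABILITY OF SMOOTHED TRAINING

Our first result concerns the iteration (3) itself. It involves no small-step limit and no independence assumption.

*Proposition 2:* Let $n\ge4$ and $1\le r\le n$, and let $g$ be a symmetric, local, Lipschitz indicator map. Take the flat target $a^*=0$. There are a signal of period $2n$, with a regular training distribution, and a radius $\rho>0$ such that the following hold for every memory $M\ge1$.

a) The target is the only structuring element with zero error on all windows.

b) With $c$ in place of $g$ and $0<\eta<2$, the iterates converge geometrically to zero whenever $\|u(0)\|\le\rho$.

c) With $g$ and any $0<\eta\le2$, the iterates leave the ball $\|u\|\le\rho$ from almost every starting point in it.

d) With $g$ and any $\eta\in(0,2]$ outside a countable set, almost every $u(0)\in\mathbb R^n$ gives $\limsup_i\|u(i)\|\ge\rho$, and the cost $J(i)$ does not tend to zero.

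*Proof:* See Appendix B.

The signal is nearly constant, apart from one or two impulses in each window. Continuity and symmetry force $g$ to share its area almost equally among the nearly tied samples, and locality excludes the impulses. The resulting gain matrix is close to an indefinite one. Neither a smaller step nor a longer memory removes the instability.

Periodicity is not essential. By *Gaussian-plus-impulse noise* we mean the sum of two independent white sequences, one Gaussian with positive variance and the other taking values in $\{-h,0,h\}$. Its training distribution is regular for every $a^*$.

*Proposition 3:* In each of the following cases there are a structuring element $a^*$ and a Gaussian-plus-impulse input whose gain matrix is unstable.

a) The map $g$ is symmetric, local, and Lipschitz, and $(r-1)(n-r)>n$.

b) The map is $c_\sigma$, with any $\sigma>0$ and an impulse satisfying $q(v)=1-\beta v^2+o(v^2)$ for some $\beta>0$, and $\max(r,n-r+1)\ge4$.

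*Proof:* See Appendix C.

Part a) covers all medians with $n\ge7$. Part b) covers the Gaussian and hyperbolic secant impulses, for all ranks when $n\ge6$ and for erosions and dilations when $n\ge4$.

## IV. CONDITIONS FOR STABLE TRAINING

A symmetric local map must therefore retain some roughness. We now determine how much. Put
$$n_1=\lfloor n/2\rfloor,\qquad n_2=\lceil n/2\rceil,\qquad \theta_n=\frac{n_1n_2-1}{2n_1n_2+n},$$
and consider the partially smoothed indicator
$$g^\theta=\theta c+(1-\theta)c_\sigma,\qquad0\le\theta\le1. \tag{4}$$
It is symmetric and local, and its jump is $2\theta$.

*Proposition 4:* Let $n\ge6$ and $1\le r\le n$.

a) Every symmetric local indicator map with $\Delta(g)<2\theta_n$ has an unstable gain matrix for some regular distribution on $n$ windows. For even $n$, these can be the windows of a signal of period $n$, with $a^*=0$.

b) For every impulse, every $\sigma>0$, and every $\theta\in[\theta_n,1]$, the map $g^\theta$ is universally stable.

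Consequently, the least jump of a symmetric, local, universally stable indicator map is
$$2\theta_n=\begin{cases}1-\dfrac2n,& n\text{ even},\\[2mm] \dfrac{n^2-5}{n^2+2n-1},& n\text{ odd}.\end{cases}$$

*Proof:* See Appendix D.

The optimum does not depend on the rank. For large windows, about half of the discontinuity can be removed, and no more.

One may instead keep continuity and give up another property. With $q_i$ as in (2), the familiar stick-breaking rule gives the *ordered indicator*
$$g^{\rm ord}_i(t)=q_i\prod_{l>i}(1-q_l). \tag{5}$$
A second choice spreads the area over the whole window near a tie:
$$g^{\rm unif}(t)=\phi(t)\,c(t)+(1-\phi(t))\,\mathbf 1/n,\qquad \phi=\min(1,\gamma/\sigma).$$
Like $c_\sigma$, both tend to $c$ at every tie-free point as $\sigma\to0$.

*Proposition 5:* Let $n\ge2$, $1\le r\le n$, and $\sigma>0$.

a) The following indicator maps are universally stable:

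- $g^{1/2}$, which is symmetric and local;
- $g^{\rm ord}$, which is local and Lipschitz;
- $g^{\rm unif}$, which is symmetric and Lipschitz.

b) Take any target and any periodic input with a regular training distribution. With $g^{1/2}$ or $g^{\rm ord}$, any memory $M$, and
$$0<\mu<2/\lambda^2,$$
the iteration (3) converges geometrically to zero from every sufficiently small $u(0)$.

*Proof:* See Appendix E.

Thus any two of symmetry, locality, and Lipschitz continuity are compatible with universal stability. Part b) also supplies a sufficient step-size condition that is independent of the input, although the neighborhood of convergence is not.

## V. EXAMPLES IN IMAGE PROCESSING

The constructions transfer to square windows. If $n=w^2$, the $w\times w$ windows of the image $X(k,l)=s_{k+wl}$, suitably enumerated, are exactly the windows of the signal $s$. For white noise, the gain matrix does not depend on the window shape. Both examples below use $n=9$ and the Gaussian impulse. They are calculations, not simulations.

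### A. Example 1: A Periodic Texture

Let the target be the flat median. Let $s$ repeat the values
$$0,\ \ \sigma/2,\ \ H,\ \ H,\ \ H,\ \ -H,\ \ -H,\ \ -H,\ \ -\sigma/2,$$
with any $H\ge5\sigma$. The gain matrix of $c_\sigma$ is circulant. To within $10^{-5}$, its eigenvalues are
$$\frac{1+2e^{-1/8}\cos(2\pi m/9)}{9\,(1+2e^{-1/8})},\qquad m=0,\dots,8.$$
The smallest is about $-0.026$, whereas all eigenvalues equal $1/9$ without smoothing. The mixture (4) with $\theta_9=19/49$ raises the smallest eigenvalue to about $0.027$.

### B. Example 2: Sparse Impulses

Let $a^*$ have $r-1$ entries equal to $4\delta$, one entry equal to $\delta$, and the remaining entries close to zero. Let the input consist of sufficiently rare independent impulses of height $2\delta$ in sufficiently weak Gaussian noise. By (C.2) below, the gain matrix of $c_\sigma$ is unstable for the dilation if $0<\delta<\sigma\sqrt{\ln7}$, and for the median if $0<\delta<\sigma\sqrt{\ln3}$.

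In both examples, some samples lie within a distance of order $\sigma$ from the rank value. Likewise, by scaling, the radius $\rho$ certified by Proposition 2 for $c_\sigma$ is proportional to $\sigma$. Our results show a failure of convergence, not necessarily a large error. They are therefore consistent with the successful experiments reported in [1].

## VI. CONCLUSIONS

For windows of four or more points, no input-independent step-size bound can guarantee convergence of the smoothed algorithm of [1]. The same is true of every symmetric, local, Lipschitz replacement for the rank indicator vector. For $n\ge6$, the least jump compatible with symmetry, locality, and universal stability is $2\theta_n$, and the mixture (4) attains it. Where continuity matters more than symmetry, the ordered indicator (5) is a universally stable alternative.

The positive results are local and require regular data. The white-noise results concern the mean dynamics and the finite-time tracking in Proposition 1. For odd $n$, the exact lower bound uses training windows that need not come from one signal. We leave open the stability of $c_\sigma$ for purely Gaussian white input, and the joint training of all filter parameters.

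## APPENDIX A
## PROOF OF PROPOSITION 1

Let $L$ be a Lipschitz constant of $g$. Since $R_r$ is 1-Lipschitz and $\|g\|\le1$,
$$\|F(u,t)\|\le\|u\|,\qquad\|F(u,t)-F(u',t)\|\le(1+L\|u'\|)\|u-u'\|. \tag{A.1}$$
Suppose that $\|u\|,\|u'\|\le\rho$, and put $v=u-u'$. If $\gamma(t)>2\rho$ and $j=j(t)$, then (1) gives
$$F(u,t)-F(u',t)=v_jg(t+u)+u'_j[g(t+u)-g(t+u')].$$
Therefore
$$\|F(u,t)-F(u',t)-v_jg(t)\|\le2L\rho\|v\|. \tag{A.2}$$

a) Taking expectations, and using (A.1) when $\gamma(t)\le2\rho$, we obtain
$$\|\bar F(u)-\bar F(u')-Av\|\le\big[2L\rho+(2+L\rho)\Pr(\gamma\le2\rho)\big]\|v\|. \tag{A.3}$$
The bracket tends to zero with $\rho$, and $\bar F(0)=0$.

b) Choose $\kappa>0$ so that $B=A+\kappa I$ has an eigenvalue with negative real part and none on the imaginary axis. By the inertia theorem [12], there is a real symmetric $P$ for which $PB+B^TP$ is positive definite, and $P$ has as many negative eigenvalues as $B$ has eigenvalues in the left half-plane.

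Put $V(v)=v^TPv$, and let $v$ be the difference of two solutions that stay in the ball of radius $\rho$. For small $\rho$, (A.3) yields $dV/d\tau\le2\kappa V$. A negative initial value of $V$ would force $V\to-\infty$, which is impossible in the ball.

Fix $v_0$ with $V(v_0)<0$. The closed set of points whose forward orbits stay in the ball then meets each line parallel to $v_0$ at most once. It is null by Fubini's theorem. By (A.1), the flow exists for all positive and negative times and is locally Lipschitz. The points that reach this null set at an integer time therefore also form a null set.

c) By (A.1), both trajectories stay in the ball of radius $e^T\|u(0)\|$, on which $F$ is bounded and Lipschitz uniformly in $t$. The vectors
$$\xi_l=\frac1M\sum_{k=l-M+1}^{l}F(\bar u(\eta l),t(k))-\bar F(\bar u(\eta l))$$
are bounded and centered. They are independent when their indices differ by at least $n+M$.

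Thus $S_i=\eta\sum_{l<i}\xi_l$ satisfies $E\|S_i\|^2=O(\eta)$ for $i\le T/\eta$. Its increments are $O(\eta)$, so Chebyshev's inequality on an arbitrarily fine fixed grid of times $\eta i$ shows that $\max_i\|S_i\|\to0$ in probability. The discrete Gronwall inequality bounds $\max_i\|u(i)-\bar u(\eta i)\|$ by a constant times $\eta+\max_i\|S_i\|$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

*An indefinite matrix.* Index positions modulo $n$. Let $O=\{n/2\}$ for even $n$, and $O=\{(n-1)/2,(n+1)/2\}$ for odd $n$. Put $\nu=n-|O|\ge3$. Define the symmetric circulant matrix $C$ by
$$C_{ij}=\begin{cases}0,&i-j\in O,\\ 1/\nu,&\text{otherwise.}\end{cases}$$
Its eigenvalue at frequency zero is one. At frequency $m=1,\dots,n-1$, it is $-(-1)^m/\nu$ for even $n$, and $-2(-1)^m\cos(\pi m/n)/\nu$ for odd $n$. None of these vanishes, and the one with $m=2$ is negative. Hence
$$V(v)=v^TC^{-1}v$$
is defined and takes negative values. We use this form as in the Ostrowski–Reich analysis of relaxation methods [11].

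*The signal.* Assign a sign to each nonzero residue modulo $n$, with exactly $r-1$ signs positive. Let $z$ have entries of modulus $H$, with the assigned signs, on $O$, and zeros elsewhere. Then $R_r(z)=0$. By symmetry, $g(z)$ is constant outside $O$. By locality, its entries on $O$ vanish as $H\to\infty$. Thus $g(z)\to C\mathbf 1_0$.

Choose a signal of period $2n$ as follows:

- $s_k=0$ when $n$ divides $k$;
- every other $s_k$ has the sign assigned to its residue and lies within $\varepsilon$ of $z_{k\bmod n}$;
- the $2n-2$ nonzero values in a period are distinct.

Each window has one zero and $r-1$ positive entries. It is therefore tie-free, with rank value zero and selected position $j_k\equiv-k$. It also lies within $\varepsilon$, componentwise, of the corresponding cyclic shift of $z$.

Let $\delta\in(0,1]$ be a small constant, depending only on $n$, to be fixed below. Taking $H$ large and $\varepsilon$ small ensures that
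$$\|g(t(k))-C\mathbf 1_{j_k}\|\le\delta\quad\text{for all }k. \tag{B.1}$$
Let $d$ be the least distance between different signal values. Choose $\rho>0$ with $2\rho<d$ and $2L\rho\le\delta$. Finally, put
$$W_i=\frac1M\sum_{k=i-M+1}^{i}\mathbf 1_{j_k}\mathbf 1_{j_k}^T. \tag{B.2}$$
These matrices are diagonal and nonnegative, with trace one. Any $n$ consecutive ones sum to $I$, whatever the value of $M$.

a) We prove the stronger statement
$$\max_k|R_r(t(k)+u)|\le\alpha<d/2\quad\Longrightarrow\quad\|u\|_\infty\le\alpha. \tag{B.3}$$
Each of the $2n$ windows has a position $l$ with $|s_{k+l}+u_l|\le\alpha$. For a given $l$, at most one signal value satisfies this inequality. That value occupies position $l$ in one window per period if it is nonzero, and in two if it is zero. The $n$ positions can account for $2n$ windows only if the value is zero at every position. This proves (B.3).

b) In the ball, (1) reduces the unsmoothed iteration to $u(i+1)=(I-\eta W_i)u(i)$. No component increases in modulus, and each contracts by a fixed factor in every $n$ steps.

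c) Consider two trajectories that stay in the ball, and let $v(i)$ be their difference. By (A.2) and (B.1),
$$v(i+1)=v(i)-\eta CW_iv(i)+\eta\zeta_i,\qquad\|\zeta_i\|\le2\delta\|v(i)\|. \tag{B.4}$$
Below, $K$ denotes constants that depend only on $n$. For $W=W_i$, the Cauchy–Schwarz inequality gives
$$(Wv)^TC(Wv)\le\tfrac13\Big(\sum_lW_{ll}|v_l|\Big)^2\le\tfrac13v^TWv.$$
Since $\eta\le2$, it follows that
$$V(v-\eta CWv)=V(v)-2\eta v^TWv+\eta^2(Wv)^TC(Wv)\le V(v)-\eta v^TWv.$$

Take a block of $n$ steps, relabeled $0,\dots,n-1$, and put
$$v=v(0),\qquad Q=\sum_{i=0}^{n-1}v(i)^TW_iv(i).$$
By (B.4), $\|v(i)\|\le K\|v\|$ in the block. Including the terms $\zeta_i$, we get
$$V(v(n))\le V(v)-\eta Q+K\eta\delta\|v\|^2. \tag{B.5}$$

We next bound $Q$ from below. Since $\|C\|=1$ and $\|Wv\|^2\le v^TWv$, (B.4) gives
$$\|v(i)-v\|\le2\sqrt{nQ}+K\delta\|v\|.$$
Using $\sum_iW_i=I$ and the triangle inequality,
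$$\|v\|=\Big(\sum_iv^TW_iv\Big)^{1/2}\le\sqrt Q+\Big(\sum_i\|v(i)-v\|^2\Big)^{1/2}\le(1+2n)\sqrt Q+K\delta\|v\|.$$
For small $\delta$, this yields $Q\ge\|v\|^2/(2+4n)^2$. After decreasing $\delta$ once more, (B.5) becomes
$$V(v(n))\le V(v)-\kappa\eta\|v\|^2,$$
where $\delta$ and $\kappa>0$ depend only on $n$.

Since $|V(v)|\le\|C^{-1}\|\,\|v\|^2$, a negative value of $V$ would grow geometrically in modulus from block to block. This is impossible in the ball. Hence, for each time $i$, the closed set $N_i$ of states whose later iterates all stay in the ball meets every line in a fixed negative direction of $V$ at most once. It is therefore null.

d) Write one step as $u\mapsto u-\eta G_i(u)$. The map $G_i$ is locally Lipschitz and does not depend on $\eta$. By Rademacher's theorem [14], it is differentiable almost everywhere.

At a point of differentiability, $\det(I-\eta DG_i(u))$ is a nonzero polynomial in $\eta$ of degree at most $n$. Let $Z_\eta$ be the set of points where it vanishes. Each point belongs to at most $n$ of these sets. In a bounded region, only finitely many of them can therefore exceed a given positive measure. So $Z_\eta$ is null for all but countably many $\eta$. Discard these exceptions for all $i$ and $M$.

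For the remaining $\eta$, every step has nonzero Jacobian almost everywhere. The area formula [14] then shows that preimages of null sets are null. Thus almost every initial point satisfies $u(i)\notin N_i$ for all $i$, and so $\|u(i)\|>\rho$ infinitely often.

Finally, suppose that $J(i)\to0$. Then $u(i+1)-u(i)\to0$ and $R_r(t(i)+u(i))\to0$. By periodicity, $\max_k|R_r(t(k)+u(i))|\to0$. Now (B.3) gives $u(i)\to0$, a contradiction. ∎

## APPENDIX C
## PROOF OF PROPOSITION 3

We first omit the Gaussian component and arrange that all of the finitely many possible windows are tie-free. At such windows, $g(t)\mathbf 1_{j(t)}^T$ is continuous. By bounded convergence, sufficiently weak Gaussian noise changes $A$ by arbitrarily little, and so preserves instability.

Divide the positions into a set $U$ of size $k=r-1$, a single position $o$, and a set $D$ of size $m=n-r$.

a) Put $a^*_o=0$. Choose distinct entries in $(H,H+\varepsilon)$ on $U$, and distinct entries in $(-H-\varepsilon,-H)$ on $D$, where $\varepsilon<H$. Let $j_U$ hold the lowest entry of $U$, and $j_D$ the highest entry of $D$.

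Each input sample equals $2H$ with probability $p$, equals $-2H$ with probability $p$, and is zero otherwise. The entries of $a^*$ are distinct modulo $2H$, so all windows are tie-free.

The table lists the windows with at most one impulse. Its last column is the limit as $\varepsilon\to0$ and then $H\to\infty$, which follows from continuity, symmetry, and locality.

| Impulse | Selected position | Limit of $g$ |
|---|---|---|
| none, positive in $U$, or negative in $D$ | $o$ | $\mathbf 1_o$ |
| negative at $j\in U$ | $j$ | $(\mathbf 1_j+\mathbf 1_D)/(m+1)$ |
| positive at $j\in D$ | $j$ | $(\mathbf 1_j+\mathbf 1_U)/(k+1)$ |
| positive at $o$ | $j_U$ | $\mathbf 1_U/k$ |
| negative at $o$ | $j_D$ | $\mathbf 1_D/m$ |

Define $B$ as follows. Its column $o$ is $g(a^*)$. Its column $j\ne o$ is the sum of $g$ over the single-impulse windows that select $j$. Windows with several impulses have probability $O(p^2)$, so
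$$\det A=p^{n-1}(\det B+O(p)).$$

In the limit of the table, column $o$ of $B$ is $\mathbf 1_o$. Delete this column and the corresponding row. Multiply the columns in $U$ by $m+1$, and those in $D$ by $k+1$. The result is $I+\mathbf 1_Uy^T+\mathbf 1_Dz^T$, where
$$y=\mathbf 1_D+\frac{m+1}{k}\mathbf 1_{j_U},\qquad z=\mathbf 1_U+\frac{k+1}{m}\mathbf 1_{j_D}.$$
Its determinant is
$$(1+y^T\mathbf 1_U)(1+z^T\mathbf 1_D)-(y^T\mathbf 1_D)(z^T\mathbf 1_U)=\frac{n^2}{km}-km,$$
which is negative because $km>n$. Fix $H$ and $\varepsilon$ with $\det B<0$, and then take $p$ small. We obtain $\det A<0$, so $A$ has a negative real eigenvalue.

b) The reflection $t\mapsto-t$ exchanges the ranks $r$ and $n-r+1$ and preserves (2). We may therefore assume $m\ge3$.

Let $a^*$ equal $4\delta$ on $U$ and $\delta$ at $o$, and let it have distinct entries in $(-\varepsilon,0)$ on $D$, where $\varepsilon<\delta$. Each input sample equals $2\delta$ with probability $p$ and is zero otherwise. All windows are tie-free, and no position in $U$ is ever selected. The columns of $A$ in $U$ thus vanish, and the spectrum of $A$ contains that of its block $A'$ on $\{o\}\cup D$.

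Without impulses, $o$ is selected. A position $j\in D$ is selected in exactly one single-impulse window, the one with the impulse at $j$. As before,
$$\det A'=p^m(\det B'+O(p)),$$
where the columns of $B'$ are the restrictions of $c_\sigma$ at these $m+1$ windows.

Multiply each column by its positive denominator in (2), and let $\varepsilon\to0$. The limit has ones on the diagonal. Its entries between $o$ and $D$ are $\alpha_1=q(\delta/\sigma)$, and its other entries are $\alpha_2=q(2\delta/\sigma)$. Its determinant is
$$(1-\alpha_2)^{m-1}\big[1+(m-1)\alpha_2-m\alpha_1^2\big]. \tag{C.1}$$
The bracket equals $(4-2m)\beta(\delta/\sigma)^2+o(\delta^2)$, which is negative for small $\delta$. Choosing $\delta$, then $\varepsilon$, and then $p$ gives $\det A'<0$.

For the Gaussian impulse, the bracket in (C.1) factors as
$$(1-\kappa)\big(1-(m-1)\kappa\big),\qquad\kappa=e^{-\delta^2/\sigma^2}. \tag{C.2}$$
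Every $\delta$ with $0<\delta<\sigma\sqrt{\ln(m-1)}$ is then admissible. ∎

## APPENDIX D
## PROOF OF PROPOSITION 4

a) Divide the positions into classes $S_1$ and $S_2$ of sizes $n_1$ and $n_2$. For each position $j$, form a window with

- value zero at $j$;
- entries of modulus $\varepsilon$ on the class not containing $j$;
- entries of modulus $H$ on the rest of the class containing $j$.

Choose the signs so that exactly $r-1$ entries are positive. Arrange that the windows belonging to one class are permutations of each other. The $j$th window is tie-free and selects $j$, so the uniform distribution on these windows is regular. For even $n$, take the two parity classes and the cyclic shifts of one such window. These are the windows of a signal of period $n$.

By symmetry, the area that $g$ gives to the opposite class has one value $G_1$ for all $j\in S_1$, and one value $G_2$ for all $j\in S_2$. Hence
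$$nA^T\mathbf 1_{S_1}=(1-G_1)\mathbf 1_{S_1}+G_2\mathbf 1_{S_2},\qquad nA^T\mathbf 1_{S_2}=G_1\mathbf 1_{S_1}+(1-G_2)\mathbf 1_{S_2}.$$
It follows that $A$ has the eigenvalue $(1-G_1-G_2)/n$.

Let $\varepsilon\to0$ and $H\to\infty$. For $j\in S_1$, locality gives $g_j=1-G_1-o(1)$, while some $i\in S_2$ has $g_i\le G_1/n_2$. Exchanging the entries $i$ and $j$ changes the window by $\varepsilon$ in the maximum norm. By symmetry, it changes $g$ by $2|g_j-g_i|$ in the $\ell_1$ norm. Therefore
$$\Delta(g)/2\ge1-G_1(1+1/n_2)-o(1).$$
The same argument applies to $S_2$. Together they give
$$G_1+G_2\ge\Big(1-\frac{\Delta(g)}2\Big)\Big(\frac{n_2}{n_2+1}+\frac{n_1}{n_1+1}\Big)-o(1)=\frac{1-\Delta(g)/2}{1-\theta_n}-o(1).$$
If $\Delta(g)<2\theta_n$, the right side eventually exceeds one, and the eigenvalue is negative.

b) The case $\theta=1$ is the unsmoothed map, so let $\theta_n\le\theta<1$. We use two facts. First, $\theta\ge1/3$, because $n_1n_2\ge n+3$ for $n\ge6$. Second, all positive integers $k,l$ with $k+l\le n$ satisfy
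$$(1/k+\theta)(1/l+\theta)\ge(1-\theta)^2. \tag{D.1}$$
Indeed, the left side decreases in $k$ and in $l$. For $k+l=n$ it equals $\theta^2+(1+\theta n)/(kl)$, which is least when $kl=n_1n_2$. In that case (D.1) is equivalent to $\theta\ge\theta_n$.

Suppose that some regular distribution has $y^TA=zy^T$, with $0\ne y\in\mathbb C^n$ and $\operatorname{Re}z\le0$. Regard the $y_i$ as plane vectors, with $\langle y_i,y_j\rangle=\operatorname{Re}(y_i\bar y_j)$. For every $j$,
$$\sum_iA_{ij}\langle y_i,y_j\rangle=|y_j|^2\operatorname{Re}z\le0.$$
Since $j$ is selected with positive probability, some tie-free window selecting $j$ has $\sum_ig^\theta_i\langle y_i,y_j\rangle\le0$. Multiplying by the denominator in (2) gives
$$|y_j|^2\le\sum_{i\ne j}q_i\big[-(1-\theta)\langle y_i,y_j\rangle-\theta|y_j|^2\big].$$
Let $T_j$ be the set of $i$ for which the bracket is positive. Here $0\le q_i<1$. If $y_j\ne0$, then $T_j$ is nonempty and
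$$|y_j|^2<\sum_{i\in T_j}\big[(1-\theta)|y_i||y_j|-\theta|y_j|^2\big]. \tag{D.2}$$

Normalize so that $\max_i|y_i|=1$, attained at $j$. Choose $j'\in T_j$ with the largest modulus $m=|y_{j'}|>0$. Applying (D.2) at $j$ and at $j'$ yields
$$\frac1{|T_j|}+\theta<(1-\theta)m,\qquad\frac1{|T_{j'}|}+\theta<\frac{1-\theta}{m}. \tag{D.3}$$

The sets $T_j$ and $T_{j'}$ are disjoint. To see this, let $i\in T_j$. Then
$$-\langle y_i,y_j\rangle>\frac{\theta}{1-\theta}\ge\frac12,$$
so $y_i$ makes an angle of less than $60^\circ$ with $-y_j$. The same is true of $y_{j'}$. The angle between $y_i$ and $y_{j'}$ is thus less than $120^\circ$. Since $|y_i|\le m$,
$$-\langle y_i,y_{j'}\rangle<\frac{m^2}{2}\le\frac{\theta m^2}{1-\theta},$$
and hence $i\notin T_{j'}$.

Consequently $|T_j|+|T_{j'}|\le n$. The product of the two inequalities in (D.3) now contradicts (D.1). ∎

## APPENDIX E
## PROOF OF PROPOSITION 5

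a) For $g^{1/2}$, a tie-free window selecting $j$ has
$$2g_j-1=(c_\sigma)_j\ge1/n. \tag{E.1}$$
Thus $A_{jj}>\sum_{i\ne j}A_{ij}$, and Gershgorin's theorem gives stability.

The entries of $g^{\rm ord}$ sum telescopically to $1-\prod_l(1-q_l)$. This equals one, since some $q_l$ is one. The map is Lipschitz, and it is local because $g_i^{\rm ord}\le q_i$. If a tie-free window selects $j$, then $g^{\rm ord}_i=0$ for $i<j$, and $g^{\rm ord}_j>0$. Hence $A$ is lower triangular with a positive diagonal.

The map $g^{\rm unif}$ is symmetric, and $\phi$ is Lipschitz. For two windows $t$ and $t'$, either both are tie-free with the same selected position, or (1) shows that both gaps are at most $2\|t-t'\|_\infty$. In each case $\phi c$ changes by $O(\|t-t'\|)$, so the map is Lipschitz. Its gain matrix has the form $\operatorname{diag}(d_j)+\mathbf 1w^T$, with $d_j>0$ and $w_j\ge0$. For $\operatorname{Re}z\le0$,
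$$\det(A-zI)=\Big(1+\sum_j\frac{w_j}{d_j-z}\Big)\prod_j(d_j-z)\ne0,$$
since the first factor has real part at least one.

b) Let $N$ be the period and $\gamma_0>0$ the smallest gap. Define $W_i$ by (B.2), with $j_k=j(t(k))$. By regularity, the sum of $N$ consecutive matrices $W_i$ has all diagonal entries at least one.

Consider $g^{1/2}$, and let $\|u\|_1<\gamma_0/2$. For a single window, (1) and (E.1) give
$$\|u-\eta u_jg\|_1\le\|u\|_1-\big[1-|1-\eta g_j|-\eta(1-g_j)\big]|u_j|\le\|u\|_1-\kappa|u_j|,$$
where $\kappa=\min(\eta/n,\,2-\eta)>0$. Averaging over the memory, we find
$$\|u(i+1)\|_1\le\|u(i)\|_1-\kappa\|W_iu(i)\|_1,\qquad\|u(i+1)-u(i)\|_1\le2\|W_iu(i)\|_1 .$$
In particular, the iterates remain in the neighborhood. Over one period, put $Q=\sum_{i<N}\|W_iu(i)\|_1$. Then
$$\|u(0)\|_1\le\sum_{i<N}\|W_iu(0)\|_1\le(1+2N)Q.$$
Each period therefore multiplies $\|u\|_1$ by at most $1-\kappa/(1+2N)$.

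For $g^{\rm ord}$, (A.2) shows that one step is $u\mapsto(I-\eta A_i)u+O(\|u\|^2)$, where
$$A_i=\frac1M\sum_{k=i-M+1}^{i}g^{\rm ord}(t(k))\,\mathbf 1_{j_k}^T.$$
These matrices are lower triangular, with diagonal entries in $[0,1]$. Each diagonal position is positive at some time in the period. For $0<\eta<2$, the linear part of the period map therefore has eigenvalues $\prod_{i<N}(1-\eta(A_i)_{jj})$ of modulus less than one. This gives geometric convergence near zero. ∎
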